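\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{An Elementary Proof that Gaussian States Minimize the Output Entropy of the One-Mode Quantum-Limited Attenuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among the one-mode states with a given von Neumann entropy, the thermal Gaussian state has the least entropy at the output of the quantum-limited attenuator.
We give a short and self-contained proof of this theorem of De Palma, Trevisan and Giovannetti.
The proof covers every one-mode input state, including those with infinite energy or entropy, and has two steps.
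First, the corresponding inequality for the thinning of a bounded random variable follows by induction, conditioning on whether the first photon is lost.
Second, the output spectrum of the attenuator is compared with the thinning, using only that the attenuators form a semigroup and rescale the identity operator.
No isoperimetric or logarithmic Sobolev inequality, differential equation or approximation of quantum states is needed, and no majorization theorem is assumed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ight} that travels through a fiber or through free space reaches the receiver with only a fraction $\lambda$ of its power.
For a classical signal this loss shifts the differential entropy by a constant \cite{cover}.
For a quantum signal the loss is described by the quantum-limited attenuator \cite{holevo}, and two inputs with the same entropy can have outputs with different entropies.
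In their study of the bosonic broadcast channel, Guha, Shapiro and Erkmen conjectured that thermal inputs give the smallest one \cite{guha}.
The quantum Entropy Power Inequality \cite{konig,dmg} bounds the output entropy from below, but does not reach the thermal value.

De Palma, Trevisan and Giovannetti proved the conjecture for one mode \cite{dtg}.
They reduce the problem to Fock-diagonal states with their majorization theorem \cite{passive}.
They then bound the time derivative of the entropy with an isoperimetric inequality, obtained from an asymptotic analysis of Karush-Kuhn-Tucker conditions, and integrate the bound.
The result is an ingredient of their extension to all one-mode phase-covariant Gaussian channels \cite{dtgprl}.
Beigi and Rahimi-Keshari \cite{brk} found a shorter route to this extension for inputs with finite energy, where the bound on the derivative comes from a logarithmic Sobolev inequality.
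For several modes and finite energy, a recent preprint \cite{epni} proves the more general Entropy Photon-number Inequality with a much longer variational argument, and Ref.~\cite{bm} treats additive noise and attenuators with a sufficiently hot environment.

Here we prove the one-mode theorem of \cite{dtg} for every input state (Theorem \ref{thmmain}) without differentiating the entropy of a state.
The first ingredient concerns the thinning \cite{renyi}, the classical channel that keeps each photon independently with probability $\lambda$.
Conditioning on the loss of the first photon reduces the sharp entropy bound for at most $K$ photons to the same bound for at most $K-1$ photons (Theorem \ref{thmthin}).
This works directly for any $\lambda$, and replaces the isoperimetric inequality.
The second ingredient is that the attenuator multiplies the identity operator by $1/\lambda$.
This limits the weight that the largest eigenvalues can gain (Lemma \ref{lemstep}), and for a weak attenuation the limit matches the thinning (Lemma \ref{lemcomp}).

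Section \ref{setup} recalls the attenuator and states the theorem.
Section \ref{secthinning} proves the inequality for the thinning, and Section \ref{secproof} deduces Theorem \ref{thmmain} from it.
Section \ref{secrelation} explains what the argument owes to the earlier ones and where it departs from them, and we conclude in Section \ref{secconcl}.
Two known elementary lemmas are proved in Appendix \ref{auxlemmas}.

\section{Setup and main result}\label{setup}
Let $\hat{a}$ be the ladder operator of one bosonic mode, and let $\{|n\rangle\}_{n\in\mathbb{N}}$ be its Fock basis, with $\mathbb{N}=\{0,1,\ldots\}$.
Let $B$ be a second mode, with ladder operator $\hat{b}$.
For $0\leq\lambda\leq1$, the quantum-limited attenuator is the channel
\begin{equation}
\Phi_\lambda\left(\hat{\rho}\right)=\mathrm{Tr}_B\left[\hat{U}_\lambda\left(\hat{\rho}\otimes|0\rangle_B\langle0|\right)\hat{U}_\lambda^\dag\right]\;,
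\end{equation}
where the beamsplitter unitary $\hat{U}_\lambda$ fixes the joint vacuum and satisfies
\begin{equation}\label{defU}
\hat{U}_\lambda\,\hat{a}^\dag\,\hat{U}_\lambda^\dag=\sqrt{\lambda}\;\hat{a}^\dag-\sqrt{1-\lambda}\;\hat{b}^\dag\;.
\end{equation}

We need two standard consequences of \eqref{defU}.
First, $\Phi_\lambda$ maps the coherent state of amplitude $\alpha$ to the coherent state of amplitude $\sqrt{\lambda}\,\alpha$.
The projectors onto coherent states span a dense subspace of the trace class, hence
\begin{equation}\label{semigroup}
\Phi_\lambda\circ\Phi_{\lambda'}=\Phi_{\lambda\lambda'}\;.
\end{equation}
Second, expanding the $n$-th power of \eqref{defU} gives
\begin{equation}\label{binomial}
\Phi_\lambda\left(|n\rangle\langle n|\right)=\sum_{j=0}^n\binom{n}{j}\lambda^j(1-\lambda)^{n-j}\,|j\rangle\langle j|\;.
\end{equation}
For $\lambda>0$ and fixed $j$, the sum of these coefficients over $n\geq j$ is $1/\lambda$.
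The dual map $\Phi_\lambda^\dag$, which is positive and unital, therefore satisfies for any projector $\hat{P}$ of finite rank
\begin{equation}\label{trace}
\mathrm{Tr}\,\Phi_\lambda^\dag(\hat{P})=\sum_{n=0}^\infty\mathrm{Tr}\left[\hat{P}\,\Phi_\lambda\left(|n\rangle\langle n|\right)\right]=\frac{\mathrm{Tr}\,\hat{P}}{\lambda}\;.
\end{equation}

We write $S$ for the von Neumann entropy and $H$ for the Shannon entropy.
The thermal Gaussian state with mean photon number $E\geq0$,
\begin{equation}\label{omegaE}
\hat{\omega}_E=\sum_{n=0}^\infty\frac{E^n}{(E+1)^{n+1}}\,|n\rangle\langle n|\;,
\end{equation}
satisfies $\Phi_\lambda(\hat{\omega}_E)=\hat{\omega}_{\lambda E}$ and has entropy
\begin{equation}
g(E)=(E+1)\ln(E+1)-E\ln E\;.
\end{equation}
The function $g$ is an increasing continuous bijection of $[0,\infty)$.
A thermal input with entropy $s$ then has output entropy
\begin{equation}\label{deff}
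f_\lambda(s):=g\left(\lambda\,g^{-1}(s)\right)\;.
\end{equation}
We extend $f_\lambda$ to $s=\infty$ by its limit, which is $\infty$ for $\lambda>0$ and $0$ for $\lambda=0$.

The result to be proved is the following.
\begin{thm}[De Palma, Trevisan and Giovannetti \cite{dtg}]\label{thmmain}
For every one-mode state $\hat{\rho}$ and every $0\leq\lambda\leq1$,
\begin{equation}\label{main}
S\left(\Phi_\lambda\left(\hat{\rho}\right)\right)\geq g\left(\lambda\,g^{-1}\left(S\left(\hat{\rho}\right)\right)\right)\;.
\end{equation}
The thermal states \eqref{omegaE} attain equality.
\end{thm}

\section{The thinning}\label{secthinning}
\begin{defn}[Thinning \cite{renyi}]
Let $X$ be a random variable with values in $\mathbb{N}$, and let $B_1,B_2,\ldots$ be Bernoulli variables with mean $\lambda$, independent of each other and of $X$.
The thinning of $X$ is
\begin{equation}
T_\lambda X=B_1+\ldots+B_X\;.
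\end{equation}
\end{defn}
We think of $X$ as a number of photons, the $i$-th of which survives if $B_i=1$.
A photon survives two independent thinnings with the product of the two probabilities, hence $T_\lambda T_{\lambda'}X$ is distributed as $T_{\lambda\lambda'}X$.

\begin{thm}\label{thmthin}
Let $K\in\mathbb{N}$ and $0<\lambda\leq1$.
If $X$ takes values in $\{0,\ldots,K\}$, then
\begin{equation}
H\left(T_\lambda X\right)\geq f_\lambda\left(H(X)\right)\;.
\end{equation}
\begin{proof}
We use the chain rule in the following form.
Let $W'$ take values in $\mathbb{N}$.
If $W$ is $0$ with probability $1/(1+x)$, and is otherwise distributed as $1+W'$, then
\begin{equation}\label{chain}
(1+x)\,H(W)=g(x)+x\,H(W')\;.
\end{equation}

We argue by induction on $K$.
Let $z=\Pr(X\geq1)$.
If $z=0$, and in particular if $K=0$, both sides of the claim vanish.
Otherwise, let $X'$ have the distribution of $X-1$ given $X\geq1$, and put $Y=T_\lambda X$ and $Y'=T_\lambda X'$.
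Since $X'\leq K-1$, the inductive hypothesis gives
\begin{equation}\label{ind}
H(Y')\geq f_\lambda\left(H(X')\right)\;.
\end{equation}
If $z=1$ this is enough, because $H(X)=H(X')$ and $H(Y)\geq H(Y|B_1)=H(Y')$.
Let then $0<z<1$ and $E=z/(1-z)$.
From \eqref{chain} with $x=E$,
\begin{equation}\label{HX}
H(X)=(1-z)\,g(E)+z\,H(X')\;.
\end{equation}

Consider the event $L=\{X\geq1,\;B_1=0\}$ that there is a first photon and it is lost.
It has probability $(1-\lambda)z$, and given $L$ the variable $Y$ is distributed as $Y'$.
The complement of $L$ has probability $(1-z)(1+\lambda E)$.
Given the complement, $Y$ is $0$ with probability $1/(1+\lambda E)$, and is otherwise distributed as $1+Y'$.
Conditioning does not increase the entropy, so \eqref{chain} with $x=\lambda E$ gives
\begin{align}\label{HY}
H(Y)&\geq(1-\lambda)\,z\,H(Y')\nonumber\\
&\quad+(1-z)\left[g(\lambda E)+\lambda E\,H(Y')\right]\nonumber\\
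&=(1-z)\,g(\lambda E)+z\,H(Y')\;.
\end{align}
Finally, $f_\lambda$ is convex (Lemma \ref{lemconvex}), hence by \eqref{ind} and \eqref{HX}
\begin{align}
H(Y)&\geq(1-z)\,f_\lambda\left(g(E)\right)+z\,f_\lambda\left(H(X')\right)\nonumber\\
&\geq f_\lambda\left(H(X)\right)\;,
\end{align}
which completes the induction.
\end{proof}
\end{thm}

\section{Proof of Theorem \ref{thmmain}}\label{secproof}
We compare the tails of the output spectrum with the tails of a thinned random variable.
\begin{defn}[Domination]
Let $\hat{\rho}=\sum_{n\geq0}p_n|\psi_n\rangle\langle\psi_n|$ be a state, with orthonormal $\psi_n$ and $p_0\geq p_1\geq\ldots\geq0$.
Its tails are
\begin{equation}
\tau_m\left(\hat{\rho}\right)=\sum_{n\geq m}p_n\;.
\end{equation}
We say that $\hat{\rho}$ dominates a random variable $X$ with values in $\mathbb{N}$ if $\Pr(X\geq m)\leq\tau_m\left(\hat{\rho}\right)$ for every $m\geq1$.
\end{defn}

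\begin{lem}\label{lemstep}
For any state $\hat{\rho}$ as above, any $0<\mu\leq1$ and any $m\geq1$,
\begin{equation}\label{step}
\tau_m\left(\Phi_\mu\left(\hat{\rho}\right)\right)\geq\tau_m\left(\hat{\rho}\right)-m\left(\mu^{-1}-1\right)p_m\;.
\end{equation}
\begin{proof}
Let $\hat{P}$ be a projector of rank $m$ onto eigenvectors of $\Phi_\mu\left(\hat{\rho}\right)$ with the $m$ largest eigenvalues, and put $w_n=\langle\psi_n|\Phi_\mu^\dag(\hat{P})|\psi_n\rangle$.
We have $0\leq w_n\leq1$, and $\sum_nw_n\leq m/\mu$ from \eqref{trace}.
Therefore
\begin{align}
1-\tau_m\left(\Phi_\mu\left(\hat{\rho}\right)\right)&=\sum_nw_n\left(p_n-p_m\right)+p_m\sum_nw_n\nonumber\\
&\leq\sum_{n<m}\left(p_n-p_m\right)+\frac{m}{\mu}\,p_m\;,
\end{align}
which is \eqref{step}.
\end{proof}
\end{lem}

\begin{lem}\label{lemcomp}
Let $0<\eta<\lambda\leq1$, and let $X$ take values in $\{0,\ldots,K\}$.
If $\hat{\rho}$ dominates $X$, then $\Phi_\lambda\left(\hat{\rho}\right)$ dominates $T_\eta X$.
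\begin{proof}
We split both channels into $r$ equal steps, with parameters $\mu=\lambda^{1/r}$ and $\nu=\eta^{1/r}$.
For $r\to\infty$ and fixed $m\geq1$, the quantity $r\,m\left(\mu^{-1}-1\right)$ tends to $m\ln(1/\lambda)$, while $r\left(1-\nu^m\right)$ tends to the strictly larger $m\ln(1/\eta)$.
We can then fix $r$, depending only on $\lambda$, $\eta$ and $K$, such that
\begin{equation}\label{munu}
m\left(\mu^{-1}-1\right)\leq1-\nu^m\;,\qquad m=1,\ldots,K\;.
\end{equation}

The event $T_\nu X\geq m$ requires either that $X>m$, or that $X=m$ and all the $m$ photons survive.
Hence, for $1\leq m\leq K$,
\begin{align}
&\Pr\left(T_\nu X\geq m\right)\nonumber\\
&\qquad\leq\nu^m\Pr(X\geq m)+\left(1-\nu^m\right)\Pr(X\geq m+1)\nonumber\\
&\qquad\leq\nu^m\,\tau_m\left(\hat{\rho}\right)+\left(1-\nu^m\right)\tau_{m+1}\left(\hat{\rho}\right)\nonumber\\
&\qquad=\tau_m\left(\hat{\rho}\right)-\left(1-\nu^m\right)p_m\nonumber\\
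&\qquad\leq\tau_m\left(\Phi_\mu\left(\hat{\rho}\right)\right)\;,
\end{align}
where the last inequality follows from \eqref{munu} and Lemma \ref{lemstep}.
For $m>K$ the left-hand side vanishes.
Thus $\Phi_\mu\left(\hat{\rho}\right)$ dominates $T_\nu X$, which again takes values in $\{0,\ldots,K\}$.
Repeating this step $r$ times gives the claim, by \eqref{semigroup} and the composition rule of the thinning.
\end{proof}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmmain}]
The case $\lambda=0$ is trivial.
Let $0<\eta<\lambda$ and $K\in\mathbb{N}$.
Let $X$ take the value $n$ with probability $p_n$, where $p_0\geq p_1\geq\ldots$ are the eigenvalues of $\hat{\rho}$, and put $X_K=\min(X,K)$.
The state $\hat{\rho}$ dominates $X_K$, so $\Phi_\lambda\left(\hat{\rho}\right)$ dominates $T_\eta X_K$ by Lemma \ref{lemcomp}.
A state has at least the entropy of any bounded variable that it dominates (Lemma \ref{lementropy}).
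With Theorem \ref{thmthin} and the monotonicity of $f_\eta$ we get
\begin{align}
S\left(\Phi_\lambda\left(\hat{\rho}\right)\right)&\geq H\left(T_\eta X_K\right)\geq f_\eta\left(H(X_K)\right)\nonumber\\
&\geq f_\eta\left(-\sum_{n<K}p_n\ln p_n\right)\;.
\end{align}
Letting first $\eta\to\lambda$ and then $K\to\infty$ in the last expression proves \eqref{main}, whether $S\left(\hat{\rho}\right)$ is finite or not.
Equality for thermal states follows from $\Phi_\lambda(\hat{\omega}_E)=\hat{\omega}_{\lambda E}$.
\end{proof}

\begin{rem}
By \eqref{binomial}, the attenuator acts as the thinning on Fock-diagonal states.
Theorem \ref{thmmain} therefore extends Theorem \ref{thmthin} to unbounded $X$, which is the form stated in \cite{dtg}.
\end{rem}

\section{Relation with the earlier proofs}\label{secrelation}
The proofs in \cite{dtg} and \cite{brk} share three stages: a rearrangement to Fock-diagonal states, a sharp bound on the derivative of the entropy along the semigroup, and the integration of the resulting nonlinear differential inequality.
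Ref.~\cite{dtg} also needs the convergence of the output entropy under truncation of the input, while Ref.~\cite{brk} works with the unbounded generator and assumes finite energy.
Here the recursion \eqref{HY} takes the place of the second and third stages.
The first stage is carried out with bounded operators on the given state, so that no question of domain, differentiability or continuity of the entropy arises.

In the limit $\eta\to\lambda$, $K\to\infty$, Lemma \ref{lemcomp} gives the attenuator case of the majorization theorem of \cite{passive}.
The idea of following the partial sums of the eigenvalues along the semigroup comes from that paper, where the infinitesimal form of \eqref{step} is derived from the Lindblad generator and then integrated.
Our proof of \eqref{step} adapts instead the classical argument that unital channels make states more mixed (see \cite{wehrl}).
The rescaling of the identity by Gaussian channels was used by Holevo to bound their entropy gain \cite{gain}.

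The closest precedent of Section \ref{secthinning} is \cite{brk}.
There the logarithmic Sobolev inequality for diagonal states is proved by a tensorization argument, guided by the view of a geometric variable as a waiting time in a sequence of Bernoulli trials.
The decomposition \eqref{HX} expresses the same view.
The pattern of chain rule, conditioning and convexity is that of Mrs.\ Gerber's Lemma of Wyner and Ziv \cite{wz}.
To our knowledge, the new points are the recursion \eqref{HY} at finite $\lambda$, and the derivation of the comparison with the thinning from \eqref{semigroup} and \eqref{trace} alone.

\section{Conclusion}\label{secconcl}
We have obtained the minimum output entropy of the one-mode quantum-limited attenuator at fixed input entropy (Theorem \ref{thmmain}) from an induction on the photon number and an estimate on sums of eigenvalues.
The proof of \eqref{main} applies unchanged to any family of positive trace-preserving maps that satisfies \eqref{semigroup} and \eqref{trace}.
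This also shows the limit of the method.
The $n$-mode attenuator multiplies the identity by $\lambda^{-n}$, so the argument bounds its output entropy by $f_{\lambda^n}\left(S\left(\hat{\rho}\right)\right)$.
It does not give the sharp multimode bound $n\,f_\lambda\left(S\left(\hat{\rho}\right)/n\right)$, for which we refer to \cite{epni} in the case of finite energy.

\appendices
\section{Auxiliary Lemmas}\label{auxlemmas}
The first lemma is known from the work on the broadcast channel and on multimode extensions \cite{guha,multimode}.
The second is a form of the Schur concavity of the entropy \cite{wehrl}.

\begin{lem}\label{lemconvex}
For $0<\lambda\leq1$, the function $f_\lambda$ is convex on $[0,\infty)$.
\begin{proof}
For $E>0$ we have $g'(E)=\ln(1+1/E)$ and
\begin{equation}
\frac{g''(E)}{g'(E)}=-\frac{1}{E\,k(E)}\;,\quad k(E):=(1+E)\,g'(E)\;.
\end{equation}
The function $k$ is positive, and it is decreasing because $k'(E)=\ln(1+1/E)-1/E<0$.
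From $f_\lambda'(g(E))=\lambda\,g'(\lambda E)/g'(E)$ we get
\begin{equation}
\frac{d}{dE}\ln f_\lambda'\left(g(E)\right)=\frac{1}{E}\left(\frac{1}{k(E)}-\frac{1}{k(\lambda E)}\right)\geq0\;.
\end{equation}
Since $g$ is increasing, $f_\lambda'$ is nondecreasing on $(0,\infty)$, and the claim follows from the continuity of $f_\lambda$ at $0$.
\end{proof}
\end{lem}

\begin{lem}\label{lementropy}
If the state $\hat{\sigma}$ dominates the bounded random variable $Y$, then $S\left(\hat{\sigma}\right)\geq H(Y)$.
\begin{proof}
Let $q_0\geq q_1\geq\ldots$ be the eigenvalues of $\hat{\sigma}$, and let $M$ be the largest value that $Y$ takes with positive probability.
Domination gives $\tau_M\left(\hat{\sigma}\right)>0$, hence $q_M>0$.
The sequence $c_n=-\ln q_{\min(n,M)}$ is then finite and nondecreasing, and $c_n\leq-\ln q_n$.
Gibbs' inequality and summation by parts give
\begin{align}
H(Y)&\leq\sum_{n=0}^M\Pr(Y=n)\,c_n\nonumber\\
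&=c_0+\sum_{m=1}^M\left(c_m-c_{m-1}\right)\Pr(Y\geq m)\nonumber\\
&\leq c_0+\sum_{m=1}^M\left(c_m-c_{m-1}\right)\tau_m\left(\hat{\sigma}\right)=\sum_{n=0}^\infty q_n\,c_n\;,
\end{align}
and the last sum is at most $S\left(\hat{\sigma}\right)$.
\end{proof}
\end{lem}

\end{document}
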